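\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

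\title{\bf Set-valued Hamilton--Jacobi--Bellman Equations\\ via the Squared Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\.{I}\c{s}eri and Zhang showed that the set value of a multivariate control problem with Lipschitz dynamics, when it is smooth and has positively curved boundary, is the unique classical solution of a set-valued HJB equation. We give a short proof of this theorem and of the accompanying verification result. The proof uses dynamic programming at deterministic times only, together with an identity for the Hessian of the squared distance to a moving convex set. The driver need not be differentiable, and no uniform bounds on the derivatives or the curvature of the solution are required. Solutions are taken to have polynomial growth. This is automatic for uniformly continuous solutions, and an example shows that uniqueness fails under pointwise continuity alone.
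\end{abstract}

\noindent{\bf MSC2020.} 49L12, 49J53, 60H30, 93E20

\medskip
\noindent{\bf Keywords.} Set-valued HJB equation, multivariate control problems, backward SDEs, squared distance function, viability, verification theorem

\section{Introduction}

The object of this paper is the set value function
\[
\bV(t,x)=\mathrm{cl}\big\{Y^{t,x,\alpha}_t:\ \alpha\in\cA_t\big\}\subset\R^m,\qquad (t,x)\in[0,T]\times\R^d,
\]
where $Y^{t,x,\alpha}$ solves an $m$-dimensional backward SDE driven by a controlled diffusion. \.{I}\c{s}eri--Zhang \cite{IZ} introduced a set-valued HJB equation, posed on the boundary of the unknown sets. Their main theorem says that a sufficiently regular $\bV$ solves this equation, that any classical solution equals $\bV$, and that maximizers of the Hamiltonian generate controls attaining the boundary points \cite[Theorems 5.6 and 6.1]{IZ}. Their proof needs a good deal of preparation, which raises the question:
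\[
\mbox{\it Can the theorem be proved with the elementary tools of scalar stochastic control?}
\]
We show that it can. Under the Lipschitz conditions of Assumption \ref{assum}, and for the class $\cC$ of smooth, positively curved set-valued functions with polynomial growth (Definition \ref{defn-C}), we prove the following.
\begin{itemize}
\item If $\bV\in\cC$, then $\bV$ solves the set-valued HJB equation (Theorem \ref{thm-exist}).
\item Every solution in $\cC$ with the terminal value of $\bV$ equals $\bV$. No regularity of $\bV$ is assumed here (Theorem \ref{thm-unique} (i)).
\item A maximizer of the Hamiltonian, suitably extended off the boundary, yields a control attaining a given boundary point whenever the feedback SDE has a strong solution (Theorem \ref{thm-unique} (ii)).
\end{itemize}
The growth condition is not written in \cite{IZ}. It follows from continuity in the uniform sense in which continuity is used there, and it cannot simply be dropped; see Remark \ref{rem-class} and Example \ref{eg}.

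The idea is as follows. Read the backward SDE forward in time, with $(a,z)$ as the control, and let $\cG^{a,z}$ be the generator of $(t,X,Y)$. Let $w$ be the distance from $y$ to $\bV(t,x)$. The basic $L^2$ estimate for BSDEs shows that the expectation of $e^{\kappa t}w^2$ cannot fall below its initial value, where $\kappa$ depends only on the Lipschitz constant of the driver. Next let $\rho$ be the distance to a convex-valued classical solution. Differentiating the nearest point map once gives
\begin{equation}\label{intro}
\Big|\inf_{a,z}\cG^{a,z}(\rho^2)\Big|\le\kappa\rho^2\qquad\mbox{wherever }\rho>0,\ t<T,
\end{equation}
with the same $\kappa$. This scalar inequality carries no constraint on $z$ and holds at any distance from the set. Moreover, its constant does not deteriorate as the sets shrink to points at time $T$. It\^o's formula then gives one inclusion in the uniqueness theorem, and a maximum principle gives the other. Existence follows by testing with $\br^2$ and $\br+K\br^2$, where $\br$ is the signed distance to $\bV$.

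\medskip
{\bf Some related literature.} The equation and the theorem are due to \cite{IZ}, which contains the only earlier proof we know. We compare the two proofs in Section \ref{sect-compare}.

The closest precedent for our method is Buckdahn--Quincampoix--R\u{a}\c{s}canu \cite{BQR}, who characterized the viability of a fixed convex set for a BSDE by a differential inequality for the squared distance; see Zhu \cite{Zhu} for the case with jumps. The lower bound in \eqref{intro} is their inequality for a moving set. Combining the squared distance with a viscosity comparison argument to obtain viability of controlled diffusions goes back to Buckdahn--Peng--Quincampoix--Rainer \cite{BPQR}, and our use of the upper bound follows that idea.

The exit time argument in our existence proof is of the kind developed for stochastic target problems by Soner--Touzi \cite{ST02} and, for unbounded controls, by Bouchard--Elie--Touzi \cite{BET}. Soner--Touzi \cite{ST03} describe smooth reachable sets through the squared distance in all the state variables. Karnam--Ma--Zhang \cite{KMZ} represent set values as zero sets of a scalar value function. We use these works for ideas only. Beyond standard calculus, topology and Lipschitz SDE and BSDE theory, the one result we quote is Tietze's theorem on locally convex sets.

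\medskip
Section \ref{sect-geom} contains the geometry and Section \ref{sect-control} the control problem. Existence is proved in Section \ref{sect-HJB}, and uniqueness and verification in Section \ref{sect-unique}. Section \ref{sect-further} discusses the growth condition and the original proof. Two elementary geometric lemmas are proved in the Appendix.

\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $p=(t,x,y)$: a point of $[0,T]\times\R^d\times\R^m$; neighborhoods are relative to this set;
\item $\nabla_t,\nabla_x,\nabla_y$: ordinary derivatives, with $\nabla_{xy}\varphi\in\R^{m\times d}$;
\item $D$, $D^2$: the gradient and the Hessian in the joint variable $(x,y)$;
\item $C^{1,2}$: functions $\varphi$ such that $\varphi,\nabla_t\varphi,D\varphi,D^2\varphi$ are continuous;
\item $|\cdot|$: the Euclidean norm, also for matrices; $C$: a generic constant.
\end{itemize}

\section{Distance functions of set-valued functions}\label{sect-geom}

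\subsection{The regularity class}
Let $\bU$ map $[0,T]\times\R^d$ to nonempty closed subsets of $\R^m$, and write $\bU_b(t,x)$ for the boundary of $\bU(t,x)$. The signed distance $\br=\br_\bU$ is $\dist(y,\bU_b(t,x))$ for $y\notin\bU(t,x)$ and $-\dist(y,\bU_b(t,x))$ otherwise. It is $1$-Lipschitz in $y$. Put
\[
\bG_\bU:=\{p:\ t<T,\ \br(p)=0\},\qquad \bn:=\nabla_y\br .
\]

\begin{defn}\label{defn-C}
We write $\bU\in\cC$ if the following hold.

(a) $\bU$ is continuous for the Hausdorff distance, and there are $C,q\ge0$ such that $|y|^2\le C(1+|x|^2)^q$ whenever $y\in\bU(t,x)$.

(b) For each $T_0<T$ there is $\e>0$ such that the {\it tube} $\{t\le T_0,\ |\br|<\e\}$ is open in $[0,T_0]\times\R^{d+m}$ and $\br$ is $C^{1,2}$ on it.

(c) On $\bG_\bU$ we have $\zeta^\top\nabla_{yy}\br\,\zeta>0$ for all nonzero $\zeta\in\R^m$ with $\zeta\cdot\bn=0$.
\end{defn}

On a tube $|\bn|=1$. Thus for $t<T$ the set $\bU(t,x)$ is a compact manifold with $C^2$ boundary and outward normal $\bn$. Differentiating $|\bn|^2=1$ gives
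\begin{equation}\label{eikonal}
\nabla_{yy}\br\,\bn=0,\qquad \bn^\top\nabla_{xy}\br=0\qquad\mbox{on each tube}.
\end{equation}

\begin{rem}\label{rem-class}
The class $C^{1,2}_0$ of \cite[Definitions 2.10 and 5.4]{IZ} asks in addition that the derivatives in (b) be bounded and Lipschitz in $y$, and that (c) hold uniformly for $t\le T_0$. In place of (a) it asks that $\bU$ be of class $C^0$ up to time $T$. The proof of \cite[Theorem 6.1]{IZ} uses this continuity uniformly in $x$, to bound the mean square distance between $\bU(T-\delta,X_{T-\delta})$ and $g(X_{T-\delta})$ by a modulus in $\delta$. A uniformly continuous $\bU$ with bounded terminal value is bounded, so it satisfies (a) with $q=0$. If $C^0$ is read as pointwise continuity with no growth restriction, the uniqueness statement is false, by Example \ref{eg}.
\end{rem}

\subsection{Convex values}
The next two lemmas are proved in the Appendix. The first reduces uniqueness to the convex case.

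\begin{lem}\label{lem-branch}
Let $\bU\in\cC$, and let $\bU(T,x)$ be a singleton for every $x$. Then $\bU$ is the union of finitely many convex-valued $\bU^i\in\cC$ such that $\br_{\bU^i}=\br_\bU$ near $\bG_{\bU^i}$.
\end{lem}

In the rest of this section $\bU\in\cC$ is convex-valued. Then
$\br(p)=\max_{|e|=1}\min_{y'\in\bU(t,x)}e\cdot(y-y')$, so $\br$ is continuous everywhere and has polynomial growth. If $\br(p)>0$, let $\pi=\pi(p)$ be the point of $\bU(t,x)$ nearest to $y$, and put $\bar p:=(t,x,\pi)$. For $t<T$ we have $y-\pi=\br(p)\bn(\bar p)$.

\begin{lem}\label{lem-smooth}
On $\{t<T,\ \br>0\}$, the map $\pi$ is $C^1$ in $(x,y)$, the function $\br$ is $C^{1,2}$, and
\begin{equation}\label{first}
\nabla_t\br(p)=\nabla_t\br(\bar p),\qquad D\br(p)=D\br(\bar p).
\end{equation}
\end{lem}

The following identity is the basis of the uniqueness proof.

\begin{lem}\label{lem-Hess}
Let $t<T$ and $\rho:=\br(p)>0$. For every $v=(\xi,\eta)\in\R^d\times\R^m$,
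\begin{equation}\label{Hess}
\tfrac12v^\top D^2(\br^2)(p)\,v=\min\Big\{|\eta-\eta'|^2+\rho\,v'^\top D^2\br(\bar p)\,v':\ v'=(\xi,\eta'),\ D\br(\bar p)\cdot v'=0\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Put $e:=D\br(\bar p)$ and $H:=D^2\br(\bar p)$. Let $\bar\eta$ be the derivative of $\pi$ in the direction $v$, and let $\bar v:=(\xi,\bar\eta)$. Differentiating $\br(\bar p)=0$ gives $e\cdot\bar v=0$. By \eqref{first} we have $\frac12D(\br^2)(p)=\br(p)D\br(\bar p)$, and the $y$-component of this vector is $y-\pi$. Differentiating in the direction $v$, we find that
\[
u:=\tfrac12D^2(\br^2)(p)\,v=(e\cdot v)e+\rho H\bar v\quad\mbox{has $y$-component}\quad\eta-\bar\eta .
\]
Since $v=\bar v+(0,\eta-\bar\eta)$, it follows that $v\cdot u=\rho\,\bar v^\top H\bar v+|\eta-\bar\eta|^2$. So the left side of \eqref{Hess} is the value of the expression in braces at $v'=\bar v$.

Any other competitor is $\bar v+(0,\zeta)$ with $\zeta\cdot\bn(\bar p)=0$. For such $\zeta$ we have $\zeta\cdot(\eta-\bar\eta)=(0,\zeta)\cdot u=\rho\,(0,\zeta)\cdot H\bar v$. The terms linear in $\zeta$ therefore cancel, and the value increases by $|\zeta|^2+\rho\,\zeta^\top\nabla_{yy}\br(\bar p)\zeta\ge0$.
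\end{proof}

\section{The multivariate control problem}\label{sect-control}

Let $B$ be a $d$-dimensional Brownian motion, and let $(\cF^t_s)_{s\ge t}$ be the augmented filtration of $B_\cdot-B_t$. The control set $A$ is a nonempty Borel subset of a Euclidean space, and $\cA_t$ is the set of $A$-valued processes that are progressively measurable for this filtration. For $\alpha\in\cA_t$, let $(X,Y,Z)=(X,Y,Z)^{t,x,\alpha}$, with values in $\R^d\times\R^m\times\R^{m\times d}$, solve
\begin{equation}\label{FBSDE}
\begin{aligned}
X_s&=x+\int_t^sb(u,X_u,\alpha_u)du+\int_t^s\sigma(u,X_u,\alpha_u)dB_u,\\
Y_s&=g(X_T)+\int_s^Tf(u,X_u,Y_u,Z_u,\alpha_u)du-\int_s^TZ_udB_u .
\end{aligned}
\end{equation}
The vector $J(t,x,\alpha):=Y^{t,x,\alpha}_t$ is deterministic. Define
\begin{equation}\label{V}
\bV(t,x):=\mathrm{cl}\{J(t,x,\alpha):\alpha\in\cA_t\},\qquad w(t,x,y):=\dist(y,\bV(t,x)).
\end{equation}

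\begin{assum}\label{assum}
(i) $b$ and $\sigma$ are bounded. They are Lipschitz in $x$ and uniformly continuous in $(t,a)$, uniformly in the remaining variables.

(ii) $f(t,x,0,0,a)$ is bounded, $f$ is uniformly continuous in $(t,x,a)$, uniformly in $(y,z)$, and
$|f(t,x,y,z,a)-f(t,x,y',z',a)|\le L(|y-y'|+|z-z'|)$.

(iii) $g$ is bounded and uniformly continuous.
\end{assum}

This is \cite[Assumption 4.4]{IZ} without the differentiability of $f$. It is in force from now on, and we put $\kappa:=2L+L^2$, so that
\begin{equation}\label{Young}
\beta^2-2L\lambda(\lambda+\beta)\ge-\kappa\lambda^2\qquad\mbox{for all }\lambda,\beta\ge0 .
\end{equation}

\subsection{Some standard facts}
By the usual SDE and BSDE estimates (see e.g.\ \cite[Chapters 3 and 4]{Zhang}), \eqref{FBSDE} has a unique solution, $\sup_s|X_s|$ has all moments, and $\sup_s|Y_s|$ is square integrable. The solution is $L^2$-continuous with respect to the initial state, and with respect to convergence of $\alpha$ in measure. The function $J$ is bounded and continuous in $x$, and $J(t',x',a)\to g(x)$ as $(t',x')\to(T,x)$ for a constant control $a$. In particular $\bV$ is bounded.

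Suppose that $(Y,Z)$ and $(Y',Z')$ both satisfy $dY=-f(s,X,Y,Z,\alpha)ds+ZdB$, with the same $X$ and $\alpha$. By It\^o's formula and \eqref{Young},
\begin{equation}\label{stab}
e^{\kappa s}|Y_s-Y'_s|^2\quad\mbox{is a local submartingale.}
\end{equation}
We shall use repeatedly that a local submartingale dominated by an integrable random variable is a submartingale.

For constants $(a,z)\in A\times\R^{m\times d}$, run both equations forward from $p=(t,x,y)$:
\begin{equation}\label{forward}
dX_s=b(s,X_s,a)ds+\sigma(s,X_s,a)dB_s,\qquad d\Upsilon_s=-f(s,X_s,\Upsilon_s,z,a)ds+z\,dB_s .
\end{equation}
Put $S^{a,z}_\delta\varphi(p):=\E[\varphi(t+\delta,X_{t+\delta},\Upsilon_{t+\delta})]$. The generator is
\[
\cG^{a,z}\varphi:=\nabla_t\varphi+b(t,x,a)\cdot\nabla_x\varphi-f(t,x,y,z,a)\cdot\nabla_y\varphi+\tfrac12\tr\big(\Sigma^\top D^2\varphi\,\Sigma\big),\quad
\Sigma:=\begin{pmatrix}\sigma(t,x,a)\\ z\end{pmatrix}.
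\]
Let $\varphi$ be continuous with polynomial growth. Then $S^{a,z}_\delta\varphi$ is continuous on $\{t<T-\delta\}$, by continuous dependence on the initial data. If in addition $t<T$ and $\varphi$ is $C^{1,2}$ near $p$, then
\begin{equation}\label{Dynkin}
S^{a,z}_\delta\varphi(p)=\varphi(p)+\delta\,\cG^{a,z}\varphi(p)+o(\delta)\qquad\mbox{as }\delta\downarrow0 .
\end{equation}
Indeed, apply It\^o's formula to $\varphi$ times a cutoff function equal to $1$ near $p$. The remainder is $O(\delta^2)$, because the $k$-th moment of the increment of $(X,\Upsilon)$ is $O(\delta^{k/2})$ for every $k$.

\subsection{Dynamic programming at deterministic times}
The next lemma is all the dynamic programming we need. It does not require continuity of $\bV$ in time.

\begin{lem}\label{lem-DPP}
(i) For $\alpha\in\cA_t$ and $s\in[t,T]$, we have $Y^{t,x,\alpha}_s\in\bV(s,X^{t,x,\alpha}_s)$ a.s.

(ii) For all $p$, $(a,z)$ and $0<\delta\le T-t$, we have $w^2(p)\le e^{\kappa\delta}S^{a,z}_\delta(w^2)(p)$.
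\end{lem}

\begin{proof}
Say that $\alpha\in\cA_t$ {\it splits at $s$} if $\alpha=\sum_j\one_{E_j}\alpha^j$ on $[s,T]$, for a countable partition $(E_j)\subset\cF^t_s$ and controls $\alpha^j\in\cA_s$. In that case
\begin{equation}\label{paste}
Y^{t,x,\alpha}_s=\sum_j\one_{E_j}J(s,X^{t,x,\alpha}_s,\alpha^j).
\end{equation}
To see this, start \eqref{FBSDE} at time $s$ from a square integrable $\cF^t_s$-measurable state. If that state has finitely many values, the formula follows from uniqueness, by pasting solutions with deterministic initial states. The general case follows by $L^2$-continuity.

(i) If $\alpha$ splits at $s$, use \eqref{paste}. Any $\alpha$ is a limit in measure of controls that split at $s$ and equal $\alpha$ on $[t,s)$. Indeed, first approximate it on $[s,T]$ by step processes with finitely many values. Then approximate each of the events involved, which lies in some $\cF^t_u=\cF^t_s\vee\cF^s_u$, by finite unions of sets $E\cap E'$ with $E\in\cF^t_s$ and $E'\in\cF^s_u$. The claim passes to the limit because $\bV(s,X^{t,x,\alpha}_s)$ is closed.

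(ii) Let $s:=t+\delta$ and $\e>0$, and let $(X,\Upsilon)$ solve \eqref{forward}. The function $w(s,\cdot,\cdot)$ is the infimum of the continuous functions $(x',y')\mapsto|y'-J(s,x',\beta)|$, $\beta\in\cA_s$. By the Lindel\"of property it is the infimum along a sequence $(\alpha^j)\subset\cA_s$. Let $E_j$ be the event that $j$ is the first index with
\[
|\Upsilon_s-J(s,X_s,\alpha^j)|^2<w^2(s,X_s,\Upsilon_s)+\e .
\]
Take $\alpha:=a$ on $[t,s)$ and $\alpha:=\sum_j\one_{E_j}\alpha^j$ on $[s,T]$. By \eqref{stab} and \eqref{paste},
\[
w^2(p)\le|y-Y^{t,x,\alpha}_t|^2\le e^{\kappa\delta}\,\E|\Upsilon_s-Y^{t,x,\alpha}_s|^2\le e^{\kappa\delta}\big(S^{a,z}_\delta(w^2)(p)+\e\big).\qedhere
\]
\end{proof}

\section{The set-valued HJB equation}\label{sect-HJB}

We first state the equation of \cite{IZ}. For $\bU\in\cC$, put on each tube
\[
\partial_t\bU:=-\nabla_t\br\,\bn,\qquad\partial_x\bU:=-\bn(\nabla_x\br)^\top,\qquad
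\partial_{x_ix_j}\bU:=-\nabla_{x_ix_j}\br\,\bn-\nabla_{x_j}\br\,\nabla_{x_i}\bn .
\]
On $\bG_\bU$ these are the intrinsic derivatives of \cite{IZ}. (An intrinsic derivative differs from the ordinary one by a derivative in the direction $\bn$, which vanishes for $\partial_x\bU$ and $\bn$ by \eqref{eikonal}.) For $a\in A$ and $\zeta\in\R^{m\times d}$, with $b,\sigma$ evaluated at $(t,x,a)$ and the first trace taken componentwise, put
\begin{align*}
h^0_\bU(p,a,\zeta)&:=\partial_x\bU\,b+\tfrac12\tr(\sigma^\top\partial_{xx}\bU\,\sigma)-\tr\big(\zeta^\top\nabla_{xy}\br\,\sigma+\tfrac12\zeta^\top\nabla_{yy}\br\,\zeta\big)\bn,\\
h_\bU(p,a,\zeta)&:=h^0_\bU(p,a,\zeta)+f(p,\partial_x\bU\,\sigma+\zeta,a).
\end{align*}

\begin{defn}
A {\it classical solution} is a function $\bU\in\cC$ such that
\begin{equation}\label{HJB}
\cL\bU(p):=\sup_{a\in A,\ \zeta^\top\bn=0}\bn\cdot\big[\partial_t\bU(p)+h_\bU(p,a,\zeta)\big]=0\ \mbox{ on }\bG_\bU,\qquad\bU(T,x)=\{g(x)\}.
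\end{equation}
\end{defn}

Let $N^{a,z}:=\sigma^\top\nabla_x\br+z^\top\bn\in\R^d$, which is the diffusion coefficient of $\br$ along \eqref{forward}. On a tube,
\begin{equation}\label{square}
\cG^{a,z}(\br^2)=2\br\,\cG^{a,z}\br+|N^{a,z}|^2 .
\end{equation}
By \eqref{eikonal}, adding multiples of $\bn$ to the columns of $z$ does not change the second order term of $\cG^{a,z}\br$. Hence, on a tube and for every $\zeta\in\R^{m\times d}$,
\begin{equation}\label{dict}
z=\partial_x\bU\,\sigma+\zeta\quad\Longrightarrow\quad N^{a,z}=\zeta^\top\bn,\qquad\bn\cdot\big[\partial_t\bU+h_\bU(\cdot,a,\zeta)\big]=-\cG^{a,z}\br .
\end{equation}
So the equation in \eqref{HJB} is equivalent to
\begin{equation}\label{HJBr}
\inf\big\{\cG^{a,z}\br(p):\ N^{a,z}(p)=0\big\}=0,\qquad p\in\bG_\bU .
\end{equation}

\begin{thm}\label{thm-exist}
Under Assumption \ref{assum}, if the function $\bV$ in \eqref{V} belongs to $\cC$, then it is a classical solution of \eqref{HJB}.
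\end{thm}

\begin{proof}
The terminal condition is clear. Fix $p_0=(t_0,x_0,y_0)\in\bG_\bV$, and let $c$ be the infimum in \eqref{HJBr} at $p_0$.

\smallskip
{\bf Step 1.} We show that $c\ge0$. Let $N^{a,z}(p_0)=0$, and put $p_\lambda:=(t_0,x_0,y_0+\lambda\bn(p_0))$ for small $\lambda>0$. The function $w$ is continuous and equals $\br$ near $p_\lambda$. By Lemma \ref{lem-DPP} (ii), \eqref{Dynkin} and \eqref{square},
\[
0\le\big[\kappa\br^2+2\br\,\cG^{a,z}\br+|N^{a,z}|^2\big](p_\lambda).
\]
Here $\br(p_\lambda)=\lambda+o(\lambda)$ and $N^{a,z}(p_\lambda)=O(\lambda)$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\cG^{a,z}\br(p_0)\ge0$.

\smallskip
{\bf Step 2.} Suppose that $c>0$, and put $\varphi:=\br+K\br^2$ with $K>L^2/(2c)$. Given any $(a,z)$, let $N:=N^{a,z}(p_0)$ and $z':=z-\bn(p_0)N^\top$. Then $N^{a,z'}(p_0)=0$, and $\cG^{a,z}\br(p_0)$ differs from $\cG^{a,z'}\br(p_0)$ only through $f$. Therefore
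\[
\cG^{a,z}\varphi(p_0)\ge c-L|N|+K|N|^2\ge c/2 .
\]
Moreover, $\nabla_{yy}\varphi(p_0)=\nabla_{yy}\br+2K\bn\bn^\top$ is positive definite, by Definition \ref{defn-C} (c) and \eqref{eikonal}. So $\cG^{a,z}\varphi(p_0)$ grows quadratically in $z$, uniformly in $a$. Together these two facts give $c_1>0$ such that $\cG^{a,z}\varphi(p_0)\ge2c_1(1+|z|^2)$ for all $(a,z)$.

By Assumption \ref{assum}, $\cG^{a,z}\varphi/(1+|z|^2)$ is continuous at $p_0$, uniformly in $(a,z)$. Put
\[
\theta(p):=(t-t_0)+|x-x_0|^2+|y-y_0|^2,\qquad Q:=\{t\ge t_0,\ \theta\le\delta\}.
\]
Choose $0<\delta<T-t_0$ so small that $Q$ lies in a tube, and that on $Q$ we have $|\br|\le1/K$ and $\cG^{a,z}\varphi\ge c_1(1+|z|^2)$. Since $|\cG^{a,z}\theta|\le C(1+|z|^2)$ on $Q$, there is $\gamma>0$ such that $\psi:=\varphi-\gamma\theta$ satisfies $\cG^{a,z}\psi\ge0$ on $Q$ for all $(a,z)$.

Take $\alpha\in\cA_{t_0}$ with $|J(t_0,x_0,\alpha)-y_0|^2<\delta$, and let $P_s:=(s,X_s,Y_s)$ be given by \eqref{FBSDE} from $(t_0,x_0)$. Let $\tau\le t_0+\delta$ be the first time that $\theta(P_s)=\delta$. By Lemma \ref{lem-DPP} (i) at rational times and the continuity of $\bV$, we have $\br(P_\tau)\le0$, and so $\varphi(P_\tau)\le0$. By It\^o's formula $\psi(P_{\cdot\wedge\tau})$ is a bounded submartingale. Thus
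\[
\psi\big(t_0,x_0,J(t_0,x_0,\alpha)\big)\le\E[\psi(P_\tau)]\le-\gamma\delta .
\]
Since $y_0\in\bV(t_0,x_0)$, we may let $J(t_0,x_0,\alpha)\to y_0$. This gives $0=\psi(p_0)\le-\gamma\delta$, a contradiction.
\end{proof}

\section{Uniqueness and verification}\label{sect-unique}

\begin{thm}\label{thm-unique}
Under Assumption \ref{assum}, let $\bU\in\cC$ be a classical solution of \eqref{HJB}.

(i) We have $\bU=\bV$. In particular, \eqref{HJB} has at most one classical solution.

(ii) Let $I=(I_1,I_2)$ be a Borel function of $p$, with values in $A\times\R^{m\times d}$, that attains the supremum in \eqref{HJB} on $\bG_\bU$. Suppose that for each $T_0<T$ we have $|I_2^\top\bn|\le C_{T_0}|\br|$ on a tube. Put
\[
I_3:=-(\mathbf I_m-\bn\bn^\top)\big[\partial_t\bU+h_\bU(\cdot,I)\big].
\]
Suppose that $P^*_t=(t,X^*_t,\Upsilon^*_t)$ starts from $(0,x_0,y_0)\in\bG_\bU$ and is a strong solution of
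\begin{equation}\label{feedback}
\begin{aligned}
dX^*_t&=b(\cdot,I_1)(P^*_t)\,dt+\sigma(\cdot,I_1)(P^*_t)\,dB_t,\\
d\Upsilon^*_t&=\big[\partial_t\bU+h^0_\bU(\cdot,I)+I_3\big](P^*_t)\,dt+\big[\partial_x\bU\,\sigma(\cdot,I_1)+I_2\big](P^*_t)\,dB_t,
\end{aligned}
\end{equation}
where the coefficients are extended arbitrarily outside the tubes. Then $\alpha^*_t:=I_1(P^*_t)$ satisfies $Y^{0,x_0,\alpha^*}_t=\Upsilon^*_t\in\bV_b(t,X^*_t)$ for all $t\in[0,T]$, a.s. In particular $J(0,x_0,\alpha^*)=y_0$.
\end{thm}

\begin{rem}
The bound on $I_2^\top\bn$ concerns only the extension of the maximizer off $\bG_\bU$, which \cite{IZ} leaves implicit. It holds if $I_2$ stays orthogonal to $\bn$, as happens when it is extended through the nearest boundary point. It also holds for any extension that is Lipschitz in $y$, as the It\^o formula of \cite{IZ} requires.
\end{rem}

We first turn the equation into the scalar inequality \eqref{intro}.

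\begin{prop}\label{prop-key}
If $\bU$ is a convex-valued classical solution, then
\[
-\kappa\br^2\le\inf_{a\in A,\,z\in\R^{m\times d}}\cG^{a,z}(\br^2)\le\kappa\br^2\qquad\mbox{on }\{t<T,\ \br>0\}.
\]
\end{prop}

\begin{proof}
Let $\rho:=\br(p)>0$. Apply \eqref{first} to the first order terms, and \eqref{Hess} to each column of $\Sigma$. This gives
\[
\cG^{a,z}(\br^2)(p)=\min_{z':\,N^{a,z'}(\bar p)=0}\Big\{2\rho\,\cG^{a,z'}\br(\bar p)+|z-z'|^2+2\rho\,\bn(\bar p)\cdot\big[f(\bar p,z',a)-f(p,z,a)\big]\Big\}.
\]
The last term is at most $2L\rho(\rho+|z-z'|)$ in absolute value. The first is nonnegative by \eqref{HJBr}, so \eqref{Young} gives the lower bound. For the upper bound, use \eqref{HJBr} to choose $(a,z')$ making the first term arbitrarily small, and take $z=z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-unique}]
Each $\bU^i$ in Lemma \ref{lem-branch} is itself a classical solution, and if all of them equal $\bV$, so does their union. We may therefore assume that $\bU$ is convex-valued. Put $\rho:=\br^+=\dist(y,\bU(t,x))$.

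\smallskip
{\bf Step 1.} We show that $\bV\subset\bU$. Fix $(t,x)$ and $\alpha\in\cA_t$, and let $P_s:=(s,X_s,Y_s)$ be given by \eqref{FBSDE}. For $\e>0$, let $\tau$ be the first time that $\rho(P_s)\le\e$. It exists because $\rho(P_T)=0$. By It\^o's formula and the lower bound in Proposition \ref{prop-key}, the process $e^{\kappa s}\rho^2(P_s)$ stopped at $\tau$ is a local submartingale. By Definition \ref{defn-C} (a), it is dominated by an integrable random variable. Hence $\rho^2(P_t)\le e^{\kappa T}\e^2$. Letting $\e\downarrow0$ gives $J(t,x,\alpha)\in\bU(t,x)$, and $\bU(t,x)$ is closed.

\smallskip
{\bf Step 2.} We show that $\bU\subset\bV$. Let $\chi:=e^{-\mu t}(1+|x|^2)^{q+1}$, with $q$ as in Definition \ref{defn-C}. Since $b$ and $\sigma$ are bounded, we can fix $\mu$ so that $\cG^{a,z}\chi\le-\chi$ for all $(a,z)$. For $\e>0$, put
\[
\psi:=3e^{\kappa(2T-t)}\rho^2+\e\chi,\qquad\Theta:=e^{\kappa t}w^2-\psi .
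\]
It suffices to prove $\Theta\le0$, for then letting $\e\downarrow0$ shows that $w=0$ wherever $\rho=0$.

Suppose that $M:=\sup\Theta>0$. As $\bV$ is bounded, $w^2\le2\rho^2+C(1+|x|^2)^q$, and so
\[
\Theta\le-\rho^2+C(1+|x|^2)^q-\e\chi .
\]
Thus $M<\infty$ and $\{\Theta>0\}$ is bounded. Choose $p_j\to p=(t,x,y)$ with $\Theta(p_j)\to M$. If $t=T$, then a constant control gives $\limsup_jw(p_j)\le|y-g(x)|=\rho(p)$, which forces $M\le0$. So $t<T$.

We claim that there are $(a,z)$ and $0<\delta<T-t$ with
\begin{equation}\label{decrease}
S^{a,z}_\delta\psi(p)<\psi(p).
\end{equation}
This follows from \eqref{Dynkin} in each of three cases.
\begin{itemize}
\item If $\br(p)>0$, the upper bound in Proposition \ref{prop-key} gives $\inf_{a,z}\cG^{a,z}\psi(p)\le-\e\chi(p)<0$.
\item If $\br(p)<0$, then $\psi=\e\chi$ near $p$, and any $(a,z)$ will do.
\item If $\br(p)=0$, replace $\rho^2$ by $\br^2$ in $\psi$. The resulting function $\tilde\psi\ge\psi$ is $C^{1,2}$ near $p$ and equals $\psi$ at $p$. By \eqref{square}, $\cG^{a,z}\tilde\psi(p)<0$ whenever $N^{a,z}(p)=0$.
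\end{itemize}
With this choice of $(a,z,\delta)$, Lemma \ref{lem-DPP} (ii) gives, for large $j$,
\[
\Theta(p_j)+\psi(p_j)\le S^{a,z}_\delta(\Theta+\psi)(p_j)\le M+S^{a,z}_\delta\psi(p_j).
\]
Letting $j\to\infty$ contradicts \eqref{decrease}. This proves (i).

\smallskip
{\bf Step 3.} We prove (ii). Let $Z^*$ be the diffusion coefficient of $\Upsilon^*$. While $P^*$ is in a tube, put $\Lambda_t:=\cG^{\alpha^*_t,Z^*_t}\br(P^*_t)$. By \eqref{dict}, the drift of $\Upsilon^*$ there is
\begin{equation}\label{drift}
-f(P^*_t,Z^*_t,\alpha^*_t)+\bn\bn^\top\big[\partial_t\bU+h_\bU(\cdot,I)\big](P^*_t)=-f(P^*_t,Z^*_t,\alpha^*_t)-\Lambda_t\bn(P^*_t).
\end{equation}
So the drift of $\br(P^*_t)$ is $\Lambda_t-\Lambda_t=0$, and $d\br(P^*_t)=(\bn^\top I_2)(P^*_t)\,dB_t$.

Fix $T_0<T$, with a tube of width $\e$. Let $\tau$ be the minimum of $T_0$ and the first time that $|\br(P^*_t)|=\e/2$. Then
\[
\E[\br^2(P^*_{t\wedge\tau})]\le C_{T_0}^2\int_0^t\E[\br^2(P^*_{s\wedge\tau})]ds .
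\]
By Gronwall's lemma $\br(P^*)=0$ on $[0,\tau]$, and hence $\tau=T_0$. Thus $P^*_t\in\bG_\bU=\bG_\bV$ for all $t<T$. In particular $\Upsilon^*$ is bounded, and $\Upsilon^*_T=g(X^*_T)$ by the continuity of $\bU$.

Since $I$ is a maximizer on $\bG_\bU$, we have $\Lambda_t=-\cL\bU(P^*_t)=0$. Also $X^*=X^{0,x_0,\alpha^*}$. By \eqref{drift} and \eqref{stab}, $e^{\kappa t}|\Upsilon^*_t-Y^{0,x_0,\alpha^*}_t|^2$ is a nonnegative local submartingale on $[0,T)$. It is dominated by an integrable random variable and tends to $0$ as $t\uparrow T$, so it vanishes identically.
\end{proof}

\section{Further discussions}\label{sect-further}

\subsection{The growth condition}
Bounds on each strip $\{t\le T_0\}$ and pointwise continuity at $T$ do not give uniqueness. The reason is that the heat equation has nonzero solutions with zero initial value that are bounded at each positive time; see Chung--Kim \cite{CK}. We recall a classical contour integral construction.

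\begin{eg}\label{eg}
Let $\Gamma$ be the oriented boundary of $\{\zeta\in\mathbb C:\mathrm{Re}\,\zeta>R,\ |\mathrm{Im}\,\zeta|<\pi\}$, and put
\[
u(s,x):=\mathrm{Im}\int_\Gamma\frac1{\sqrt{2\pi s}}\,e^{-(x-\zeta)^2/(2s)}\exp(e^\zeta)\,d\zeta,\qquad s>0,\ x\in\R .
\]
On the horizontal rays, $\exp(e^\zeta)=\exp(-e^{\mathrm{Re}\,\zeta})$. So $u$ solves $\nabla_su=\frac12\nabla_{xx}u$, and $u$ and each of its derivatives are bounded on $\{s\ge\delta\}$ for every $\delta>0$. By Cauchy's theorem, $u$ does not depend on $R$. For $|x|\le R-2\pi$ we have $\mathrm{Re}\,(x-\zeta)^2\ge3\pi^2$ on $\Gamma$, so $u(s,\cdot)\to0$ locally uniformly as $s\downarrow0$. Put $u(0,\cdot):=0$. Finally $u\not\equiv0$, because
\[
\int_\R u(s,x)dx=\mathrm{Im}\int_\Gamma\exp(e^\zeta)d\zeta=\pm2\pi,
\]
where the contributions of the two rays cancel.

Now take $d=m=1$, $A=(-1,1)$, $b=0$, $\sigma=1$, $f=a$ and $g=0$. Then $\bV(t,x)=[t-T,T-t]$. The function $\bU(t,x):=\bV(t,x)+u(T-t,x)$ is continuous on $[0,T]\times\R$, equals $\{0\}$ at $T$, and has
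\[
\br_\bU=|y-u(T-t,x)|-(T-t).
\]
On its boundary $\cG^{a,z}\br_\bU=1\mp a$, so \eqref{HJBr} holds. Each derivative of $\br_\bU$ is bounded on a tube for every $T_0<T$, and the curvature condition is void since $m=1$. Yet $\bU\ne\bV$.
\end{eg}

\subsection{Comparison with \.{I}\c{s}eri--Zhang}\label{sect-compare}
The proof in \cite{IZ} rests on the set-valued It\^o formula (Theorem 3.1 there) and on dynamic programming at stopping times (Theorem 4.10), which in turn uses the continuity of $\bV$ (Proposition 4.8). Here Lemma \ref{lem-DPP} suffices for existence and uniqueness. Of the It\^o formula, only the short invariance computation in Step 3 above remains.

For the inequality $\cL\bV\ge0$, \cite{IZ} proves that trajectories starting near the boundary stay near it (Lemma 5.5), and then estimates the normal and tangential parts of $Z$ using BMO bounds. The test function $\br+K\br^2$ replaces both steps. This is also why we need no derivatives of $f$.

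For $\bU\subset\bV$, \cite{IZ} builds nearly optimal flows on the boundary, using measurable selection along a sequence of stopping times. Proposition \ref{prop-key} lets us use one constant control at one point instead.

On the other hand, the arguments of \cite{IZ} are designed to avoid global convexity, while our uniqueness proof relies on it. This costs nothing in the present theorem, because Lemma \ref{lem-branch} derives it from the definition of a classical solution. We make no claim about drivers of quadratic growth, for which set values can be nonconvex.

\appendix
\section{Proofs of the geometric lemmas}

\begin{proof}[Proof of Lemma \ref{lem-branch}]
Fix $T_0<T$, with $\e$ as in Definition \ref{defn-C} (b), and let $t\le T_0$. The compact manifold $\bU(t,x)$ has finitely many components. By (c), near each boundary point it is the region below the graph of a concave function. Tietze's theorem \cite{Tietze} states that a closed connected subset of $\R^m$ is convex if each of its points has a neighborhood that meets it in a convex set. So every component is convex.

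Distinct components are at distance at least $2\e$. Indeed, take a closest pair of points lying in different components. Both are nearest points of $\bU(t,x)$ to their midpoint. So $\br$ is not differentiable at the midpoint, which must then lie outside the tube.

Consequently, suppose that $t,t'\le T_0$ and that $\bU(t,x)$ and $\bU(t',x')$ are at Hausdorff distance $\ell<\e$. By connectedness, each component of either set lies within distance $\ell$ of exactly one component of the other. This matches the components bijectively, and matched components are at Hausdorff distance at most $\ell$. Hence the triples $(t,x,K)$, with $K$ a component of $\bU(t,x)$, form a finite covering space of $[0,T)\times\R^d$. The base is convex, so the covering is trivial. That is, the components can be labelled $\bU^1,\dots,\bU^k$ continuously on $[0,T)\times\R^d$.

Put $\bU^i(T,x):=\bU(T,x)$. This extension is continuous, because $\bU^i\subset\bU$ and $\bU(T,x)$ is a singleton. By the separation of the components, $\br_{\bU^i}=\br_\bU$ on $\{t\le T_0,\ |\br_{\bU^i}|<\e\}$. This set is relatively open, since $\bU^i$ is continuous and convex-valued. Thus $\bU^i\in\cC$.
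\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-smooth}]
The nearest point is unique and $\bU$ is continuous, so $\pi$ is continuous. The pair $(\eta,\lambda)=(\pi(p),\br(p))$ solves
\[
\eta+\lambda\bn(t,x,\eta)=y,\qquad\br(t,x,\eta)=0 .
\]
The Jacobian of this system in $(\eta,\lambda)$ is
\[
\begin{pmatrix}\mathbf I_m+\lambda\nabla_{yy}\br&\bn\\ \bn^\top&0\end{pmatrix}(\bar p),
\]
which is invertible because its upper left block is positive definite. By the implicit function theorem at fixed $t$, $\pi$ is $C^1$ in $(x,y)$. The resulting formula for $D\pi$ involves only $\br(p)$, $D\br(\bar p)$ and $D^2\br(\bar p)$, so $D\pi$ is jointly continuous in $(t,x,y)$.

As for any convex set, $\nabla_y\br(p)=(y-\pi)/|y-\pi|=\bn(\bar p)$. For $(t',x')$ near $(t,x)$, put $\pi':=\pi(t',x',y)$. Since $\br$ is $1$-Lipschitz in $y$ and $\br(t,x,\pi)=\br(t',x',\pi')=0$,
\[
\br(t',x',\pi')-\br(t,x,\pi')\le\br(t',x',y)-\br(t,x,y)\le\br(t',x',\pi)-\br(t,x,\pi).
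\]
The function $\br$ is $C^1$ near $\bar p$, and $\pi'\to\pi$ as $(t',x')\to(t,x)$. So the two outer terms have the same first order expansion, which proves \eqref{first}. Finally, \eqref{first} and the regularity of $\pi$ show that $\br$ is $C^{1,2}$.
\end{proof}

\end{document}
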